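# Lower Bounds on the Average Number of Steps of the Self-Dual Simplex Algorithm for Starting Points and Paths Chosen Independently of the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Megiddo proved that the self-dual simplex algorithm, started at $(1,\epsilon,\epsilon^2,\ldots)^T$, solves a nondegenerate linear program of order $m\times n$, $m\le n$, in $O(m^2)$ steps on the average over sign changes. They gave a matching lower bound for that starting point and left open which starting point is best. In this paper lower bounds are proved for all starting points at once, including those that depend on the right-hand side and the objective. The line segment followed by the algorithm may even be replaced by a monotone polygonal path with at most $2^{m/4}$ segments. It is assumed that the path is nondegenerate, that it is chosen independently of the constraint matrix, and that $n\le 2^m$. First, under Smale's spherically symmetric model, every such algorithm takes $\Omega(m^{3/2})$ steps on the average. Second, there is a single sign-invariant distribution under which every such algorithm takes $\Omega(m^2)$ steps on the average. Thus, within this class of algorithms, the quadratic bound is best possible under the model in which it was proved, and at most a factor of order $\sqrt m$ can be gained under Smale's model.

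**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems; G.1.6 [Numerical Analysis]: Optimization

**Additional Key Words and Phrases:** Lemke's algorithm, lower bounds, parametric linear programming, random matrices

## 1. Introduction

Consider the problem

$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\quad x\ge0,$$

where $A\in R^{m\times n}$. By duality we may assume $m\le n$. The self-dual algorithm of Dantzig [9], a case of Lemke's algorithm [14], replaces $(-c,b)$ by a positive vector $q_0$, for which the problem is trivial. It then moves this vector along a line to $(-c,b)$, maintaining an optimal basis. Other parametric methods differ in the path. A two-phase method, for example, first moves the right-hand side and then the objective.

We first recall what is known about the average number of steps. Smale [18] studied $q_0=(1,\ldots,1)^T$ for spherically symmetric data, and Megiddo [16] bounded the average in that setting by a function of $m$ alone. Adler and Megiddo [3] took $q_0=(1,\epsilon,\epsilon^2,\ldots)^T$, with $\epsilon$ tending to zero. They obtained the bound $O(m^2)$ for every nondegenerate distribution that is invariant under sign changes of rows and columns. Todd [19] and Adler, Karp, and Shamir [2] obtained the same order for variants that turned out to be equivalent [15]. Adler and Megiddo also proved an $\Omega(m^2)$ bound for their starting point when the entries are independent, identically distributed, and symmetric.

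That lower bound rests on the separation of the powers of $\epsilon$, and the question of the best starting point is left open in [3, Sect. 3]. There were reasons to hope for a linear bound. Adler [1] and Haimovich [10] had proved one for a single parametric sweep whose initial vertex is given, and for random linear complementarity problems the starting point has a very large effect [17].

The other lower bounds that we know concern different questions. Borgwardt [8] found the order $d^{3/2}\sqrt{\log k}$ for a fixed two-dimensional shadow of a polytope with $k$ Gaussian constraints in $d$ variables, as $k\to\infty$. The lower bounds on diameters in [7] and [5] apply to all pivoting rules, but they use exponentially many constraints. Black and Xue [6] constructed a worst-case instance in which all shadow paths for a given objective are exponentially long.

In this paper we consider the algorithms that follow a monotone, nondegenerate polygonal path, with at most $2^{m/4}$ segments, from the positive orthant to $(-c,b)$. The path may be randomized and may depend on $b$ and $c$ in any way, but it must be independent of $A$. Let $\rho$ denote the expected number of steps. For $m\le n\le2^m$ we prove that every such algorithm satisfies

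$$\rho\ge\gamma\, m^{3/2}$$

under Smale's model, where $\gamma>0$ is an absolute constant. In the same range we exhibit one sign-invariant distribution under which every such algorithm satisfies

$$\rho\ge\gamma\, m^{2}.$$

The first bound excludes linear behavior for the whole class. The second shows that the starting point of [3] is optimal in the class, up to a constant factor, if an algorithm is judged by its worst sign-invariant distribution.

Instead of estimating the probability of each basis, we follow the direction $y/|y|$ of the dual solution. It starts at a coordinate vector and usually ends at a vector that is spread over many coordinates. We show that its velocity cannot favor any one direction, so it has to travel a distance of order $\sqrt m$. If the rows are badly scaled, the distance is of order $m$. Each unit of distance costs on the order of $m$ steps. Comparing the length of a curve with the lengths of its steps is a familiar device, used for upper bounds in [12] and for lower bounds in [7]. Our main tool is a formula of Kac–Rice type (see [4]), which we derive directly.

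The models are described in Section 2 and the algorithms in Section 3. Section 4 deals with the final dual solution and Section 5 with its velocity. In Sections 6 and 7 we convert distance into steps. The two lower bounds are proved in Section 8 and discussed in Section 9.

## 2. The Probabilistic Models

In the *Gaussian model* the entries of $A$ are independent standard normal variates. In Smale's model, $A$ and $(b,c)$ are independent, nonzero, and spherically symmetric in $R^{m\times n}$ and $R^{m+n}$. Multiplying $A$ by a positive number does not change the optimal bases, so there too we may take $A$ to be Gaussian.

In the *scaled model with range $\Xi$* we set $A=D_1GD_2$. Here $G$ is Gaussian, and $D_1,D_2$ are diagonal matrices with entries $e^{\xi_i}$. The $m+n$ exponents $\xi_i$ are uniform on $[0,\Xi]$, independent of each other and of $G$. Suppose also that $(b,c)$ is an independent standard normal vector. Then $(A,b,c)$ has a density that is invariant under sign changes of the rows of $(A,b)$ and of the rows of $(A^T,c)$. Hence the upper bound of [3] applies to it.

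We write $|y|$ for the Euclidean norm, $|y|_1$ for the sum of absolute values, and $\bar y=y/|y|$. The orthogonal projection on a subspace $V$ is $\Pi_V$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line.

## 3. The Algorithms

For $q=(v,u)\in R^n\times R^m$, consider minimizing $v^Tx$ subject to $Ax\le u$, $x\ge0$. The optimal primal–dual pairs are the solutions of

$$x,\ y,\ u-Ax,\ v+A^Ty\ge0,\qquad y^T(u-Ax)=x^T(v+A^Ty)=0. \tag{1}$$

Let $q(t)=(v(t),u(t))$, $0\le t\le1$, be continuous and piecewise linear, with $q(0)>0$ and $q(1)=(-c,b)$. We call this path *admissible* if it has the following properties.

- **(P1)** *Monotonicity.* For $t<t'$ there are $\lambda,\lambda'>0$ such that $u(t)\ge\lambda u(t')$ and $v(t)\ge\lambda'v(t')$.
- **(P2)** *Nondegeneracy.* No two coordinates of $q(t)$ vanish at the same time, and none vanishes at an end of a segment.

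By (P1), once (1) becomes unsolvable it stays unsolvable, so the algorithm may stop. Every line segment from a positive point satisfies (P1). So do the two-phase path and every path with nonincreasing coordinates. Property (P2) excludes ties. Our bounds are uniform over paths, so they also hold in the limit for lexicographic rules that come from perturbing the path.

Until Section 8, the matrix is Gaussian, $m$ exceeds a sufficiently large constant, and the following hypothesis is in force.

> **(H)** $m\le n\le2^m$; the path is fixed and admissible, with at most $L\le2^{m/4}$ segments; and $c$ has at least $m/4$ positive coordinates.

**LEMMA 1.** *With probability one, no basis has two basic variables vanishing at the same time, or one vanishing at an end of a segment.*

PROOF. Fix a basis, given by a square submatrix $X=A_{IJ}$. If it is empty, the claim is (P2).

Otherwise, first consider the finitely many times that are ends of segments or zeros of coordinates of $q$. At such a time a basic variable is almost surely nonzero, unless it vanishes identically in $A$. By (P2), the latter requires $|I|=1$ and either $u_I=0$ or $v_J=0$. It then affects one variable only, and it does not happen at an end of a segment.

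At the other times $x,y\ne0$. Each basic slack has a nonzero gradient with respect to entries of $A$ on which no other basic variable depends. The gradients of $x_j$ and $y_i$ with respect to $X$ are $-X^{-T}e_jx^T$ and $-y(X^{-1}e_i)^T$. If $|I|\ge2$, no two of these are proportional, since $v_J$ is not a multiple of $e_j$. If $|I|=1$, these two variables do not vanish. Thus the pairs $(A,t)$ at which two basic variables vanish form a set of codimension two, whose projection on the matrices has measure zero. □

By the usual theory of nondegenerate parametric pivoting [9, 14], the solutions $(t,x,y)$ of (1) form a polygonal line $\Gamma$. It starts at $(0,0,0)$ and ends either at $t=1$ or in a ray. By (P1) there are no solutions beyond a ray, so the algorithm traverses all of $\Gamma$. We subdivide $\Gamma$ at the ends of segments. If $I$ and $J$ are the supports of $y$ and $x$ inside an edge, the edge has one of three types:

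- **(i)** $|I|=|J|$. The basis is fixed and $t$ increases.
- **(ii)** $|I|=|J|+1$. This is a dual pivot, in which only $y$ moves.
- **(iii)** $|J|=|I|+1$. This is a primal pivot, in which only $x$ moves.

The number of steps $N$ is the number of edges of types (ii) and (iii), including a final ray. We put $\rho=EN$.

Let $d$ be the direction in which $y$ or $x$ moves during a pivot. With primes denoting derivatives in $t$,

$$d^Tu'<0\ \text{ in type (ii)},\qquad d^Tv'<0\ \text{ in type (iii)}. \tag{2}$$

To see this for type (ii), write $d^Tu=d^T(u-Ax)+(A^Td)^Tx$, where $x=x(t)$ is the basic solution preceding the pivot. The only term that is not identically zero is a positive multiple of the leaving variable, which is decreasing. Type (iii) is symmetric.

## 4. The Final Dual Solution

We shall use the following estimate twice.

**LEMMA 2.** *Let $\bar y$ be uniform on the unit sphere of $R^p$, $p\ge4$, and let $\dim V\ge p/4$. Then $\Pr(|\Pi_V\bar y|\le\mu)\le C^p\mu^{p/4}$ for $0<\mu\le1$.*

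PROOF. We may assume $\dim V=k=\lceil p/4\rceil$. The projection has density proportional to $(1-|z|^2)^{(p-k-2)/2}$. Comparing the balls of radii $\mu$ and $1/2$ gives the bound $(2\mu)^k(4/3)^{p/2}$. □

Let $y^*$ be the direction of the final ray if that ray is of type (ii), and the last value of $y$ otherwise.

**LEMMA 3.** *There is an absolute constant $\kappa\in(0,1)$ such that, with probability at least $1/2$, we have $y^*\neq0$ and $|y^*|_1\ge\kappa\sqrt m\,|y^*|$.*

PROOF. Let $D$ be the set of unit vectors $y\in R^m$ with $|y|_1\le\kappa\sqrt m$.

First suppose $\Gamma$ ends at $t=1$ or in a ray of type (ii). Let $J_+=\{j:c_j>0\}$, and let $a_j$ denote column $j$ of $A$. Then $y^*\ne0$ and $a_j^Ty^*\ge0$ for $j\in J_+$. Hence $\bar y^*$ is a zero of

$$F(y)=\sum_{j\in J_+}\max(0,-a_j^Ty).$$

At every unit vector, $F$ has mean $|J_+|/\sqrt{2\pi}$. The symmetrization and contraction inequalities [13, Lemma 6.3 and Theorem 4.12] give

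$$E\sup_D|F-EF|\le4|J_+|^{1/2}\,E\sup_{y\in D}g^Ty,$$

where $g$ is standard normal in $R^m$. For every $\lambda>0$,

$$\sup_{y\in D} g^Ty\le\lambda\kappa\sqrt m+\Big(\sum_i\max(0,|g_i|-\lambda)^2\Big)^{1/2}.$$

Choosing $\lambda$ large and then $\kappa$ small makes the expectation at most $\sqrt m/1000$. Since $|J_+|\ge m/4$, Markov's inequality shows that $F$ has a zero in $D$ with probability less than $1/4$.

Now suppose $\Gamma$ ends at time $t^*$ in a ray of type (iii), with supports $I,J$ and direction $d$. Fix the segment and the set $I$, and let $A_I$ consist of the rows in $I$. We have $A_Id=0$ and $d^Tv(t^*)=0$. Also $d_J>0$, since the minors of $A$ are nonzero. Extend $v(t)$ affinely from the segment, and consider the problem

$$\text{maximize } t\quad\text{subject to } v(t)+A_I^Ty\ge0,\quad y\in R^I, \tag{3}$$

with no sign restriction on $y$. Multiplying the constraints by $d$ and using (2), we see that $(t^*,y^*)$ is the unique optimum. The tight constraints there form the set $J$. Thus $A_I$ alone determines the only candidates for $y^*$ and for the direction $d$.

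If $|I|<m/10$, we use the fact that the other rows must satisfy $(Ad)_i\le0$. This has probability at most $2^{-9m/10}$, and there are at most $2^{m/2}$ such sets $I$.

If $p=|I|\ge m/10$, we use rotational invariance. Given that (3) has a unique optimum with $y\neq0$, the direction of $y$ is uniform in $R^I$. Here $y^*\ne0$ by (P2). A vector of $D$ supported in $I$ has at least $p/2$ coordinates in $I$ of absolute value at most $2\kappa\sqrt m/p$. Its projection on those coordinates has norm at most $7\kappa$. By Lemma 2, this has probability at most $(2C)^p(7\kappa)^{p/4}\le4^{-m}$ when $\kappa$ is small.

Summing over segments and sets, rays of type (iii) contribute at most $2^{m/4}(2^{-2m/5}+2^{-m})<1/4$ to the probability of failure. □

Put $h=\lfloor\kappa^2m/4\rfloor$. For $y\ge0$, let $T(y)$ be the sum of all but the $h$ largest coordinates. Then $T(y)\ge|y|_1-\sqrt h\,|y|$. Hence, with probability at least $1/2$,

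$$T(y^*)\ge\tfrac12|y^*|_1\ge\tfrac12\kappa\sqrt m\,|y^*|>0. \tag{4}$$

## 5. The Velocity of the Dual Solution

Only edges of types (i) and (ii) with $|I|>h$ will matter, and all integrals along $\Gamma$ are taken over these edges. On such an edge, $X=A_{IJ}$ satisfies

$$Xx=u_I(t),\qquad X^Ty=-v_J(t). \tag{5}$$

By (P2), $x$ and $y$ are nonzero even at the ends of the edge.

A *state* $z$ consists of sets $I,J$, a time $t$ inside a segment, and positive vectors $x\in R^J$, $y\in R^I$. We require

$$p=|I|>h,\qquad k=|J|\in\{p-1,p\},\qquad u_I^Ty+v_J^Tx=0.$$

For a state define

$$\alpha=\frac{u}{|x|},\quad\beta=\frac{v}{|y|},\quad\sigma=\frac{u_I'}{|x|},\quad\tau=\frac{v_J'}{|y|},\quad P=\alpha_I^T\bar y=-\beta_J^T\bar x.$$

The matrices satisfying (5) are

$$X=\alpha_I\bar x^T-\bar y\beta_J^T-P\bar y\bar x^T+X_0,\qquad X_0\bar x=0,\quad X_0^T\bar y=0. \tag{6}$$

Let $E_z$ denote expectation when $X_0$ is a standard Gaussian map from $\bar x^\perp$ to $\bar y^\perp$.

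Let $\Pi$ be the projection on $\bar y^\perp$. When $k=p-1$, let $\nu$ be the vector of cofactors of $X$, so that $\nu^Te=\det(e,X)$ for all $e\in R^I$. Define

$$W=-(\det X)^2\,\Pi X^{-T}\tau\quad(k=p),\qquad W=-(\nu^T\sigma)\,\Pi\nu\quad(k=p-1).$$

In both cases $W$ is a polynomial in $X$. By (5) and (2), it is a positive multiple of the velocity of $\bar y$ along $\Gamma$.

Finally, define a measure $\Lambda$ on states by summing the following over $I$ and $J$:

$$d\Lambda=\frac{e^{-(|\alpha_I|^2+|\beta_J|^2-P^2)/2}}{(2\pi)^{(p+k-1)/2}}\prod_{i\notin I}\Phi(\alpha_i)\prod_{j\notin J}\Phi(\beta_j)\ \delta(\alpha_I^T\bar y+\beta_J^T\bar x)\,dt\,\frac{d|x|}{|x|}\,\frac{d|y|}{|y|}\,d\bar x\,d\bar y.$$

Here $d\bar x$ and $d\bar y$ are surface measures on unit spheres. As usual, for a submersion $F$, the symbol $\delta(F)$ denotes surface measure on $\{F=0\}$ divided by the normal Jacobian of $F$. It can be computed by solving $F=0$ for any suitable set of variables and dividing by the absolute Jacobian in those variables.

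**LEMMA 4.** *Let $f(z,\cdot)\ge0$ be measurable and positively homogeneous of degree one in its second argument. Then*

$$E\int_\Gamma f(z,d\bar y)=\int E_zf(z,W)\,d\Lambda.$$

*For fixed $I,J$, the same formula without the two products holds for the curve $\Gamma_{IJ}$ of all positive solutions of (5), oriented in the same way.*

PROOF. Fix $I,J$ and a segment. Let $F=(Xx-u_I,\ X^Ty+v_J)$, which is a submersion along its zero set because $x,y,v_J\neq0$. We compute $\delta(F)\,dX\,dt\,dx\,dy$ in two ways.

First keep $X$. If $k=p$, solving for $x$ and $y$ gives $dX\,dt/(\det X)^2$. If $k=p-1$, the first equation determines $(t,x)$, with Jacobian $|\nu^Tu_I'|$. The second confines $y$ to a line with direction $\nu$, with normal Jacobian $|\nu|$. The measure is then $dX$ times length on this line, divided by $|\nu^Tu_I'|\,|\nu|$. In both cases,

$$f(z,d\bar y)\,dX=(|x|/|y|)^{p-k}f(z,W)\,\delta(F)\,dX\,dt\,dx\,dy.$$

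Points at which these Jacobians vanish contribute nothing, since $W=0$ there.

Next keep $(t,x,y)$. The first equation determines $X\bar x$, with Jacobian $|x|^p$. The components of the second equation orthogonal to $\bar x$ determine the rest of $X^T\bar y$, with Jacobian $|y|^{k-1}$. The remaining component then equals $|y|(\alpha_I^T\bar y+\beta_J^T\bar x)$. The measure is therefore

$$|x|^{-p}|y|^{-k}\,\delta(\alpha_I^T\bar y+\beta_J^T\bar x)\,dX_0\,dt\,dx\,dy.$$

By (6), the sum of the squares of the entries of $X$ exceeds that of $X_0$ by $|\alpha_I|^2+|\beta_J|^2-P^2$. Multiplying by the Gaussian density of $X$ and passing to polar coordinates proves the formula for $\Gamma_{IJ}$.

A point of $\Gamma_{IJ}$ lies on $\Gamma$ exactly when the remaining slacks are nonnegative. These slacks depend on disjoint sets of entries outside $X$, and they are nonnegative with probabilities $\Phi(\alpha_i)$ and $\Phi(\beta_j)$. □

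Let $U\subseteq R^I$ be the span of the vectors $u_I(t)$ over the current segment. It has dimension at most two and contains $\alpha_I$ and $\sigma$. Let $H$ be the orthogonal complement of $U$ and $\bar y$ in $R^I$. The definitions of $\Lambda$, $W$, and $H$ make sense without the restriction $y>0$, and we drop that restriction when speaking of rotations.

The next lemma is the heart of the argument. It says that the entire mean velocity is, up to a constant, no larger than the fluctuation in a single direction of $H$.

**LEMMA 5.** *The quantity $w(z)=E_z|e^TW|$ is the same for all unit vectors $e\in H$. Moreover:*

*(a) Both $w$ and $\Lambda$ are invariant under orthogonal transformations of $y$ that fix $U$ pointwise.*

*(b) $E_z|e^TW|\ge w\,|\Pi_He|$ for every $e\in R^I$, and $E_z|W|\ge w\sqrt{p-3}$.*

*(c) The mean $\overline W=E_zW$ is orthogonal to $H$, and $|\overline W|\le Cw$.*

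PROOF. Let $O$ be orthogonal and fix $U$ pointwise. Replacing $y$ by $Oy$ preserves $P$ and replaces the pair $(X,W)$, in distribution, by $(OX,OW)$. This proves (a). It also shows that the distribution of $W$ is invariant under the orthogonal group of $H$. Hence $w$ is well defined and $\overline W\perp H$. Reversing the sign of $\Pi_HW$ and using the triangle inequality gives the first part of (b). For an orthonormal basis $(e_i)$ of $H$ we have $|W|\ge(\dim H)^{-1/2}\sum_i|e_i^TW|$, which gives the second part.

For the bound in (c), let $e$ be the unit vector along $\overline W$, and let $\tilde e\in H$ be a unit vector. Let $R_1,R_2,\ldots,R_p$ be the rows of $X$ in an orthonormal basis beginning with $\bar y,e,\tilde e$. By (6),

$$R_1=-\beta_J,\qquad R_2=(\alpha_I^Te)\,\bar x+g,\qquad R_3=\tilde g,$$

where $g,\tilde g$ are standard normal in $\bar x^\perp$, independent of each other and of the other rows. Condition on the other rows, and set

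$$f=\det X,\quad\ell(R)=\det(R_1,\tau,R,R_4,\ldots,R_p)\qquad(k=p),$$

$$f=\nu^T\sigma,\quad\ell(R)=\det(R_1,R,R_4,\ldots,R_p)\qquad(k=p-1).$$

By Cramer's rule in the first case, and by the definition of $\nu$ in the second,

$$|e^TW|=|f\,\ell(R_3)|,\qquad|\tilde e^TW|=|f\,\ell(R_2)|. \tag{7}$$

The normal variates $\ell(R_2)$ and $\ell(R_3)$ have equal variances, and the latter has mean zero. Hence

$$E|f\ell(R_3)|\le\|f\|_2\,\|\ell(R_3)\|_2\le\|f\|_2\,\|\ell(R_2)\|_2.$$

We may assume that the last product is nonzero.

The polynomial $f$ has degree at most two in $(g,\tilde g)$, so $\|f\|_4\le3\|f\|_2$ by Gaussian hypercontractivity [11, Theorem 5.10]. The Paley–Zygmund inequality then gives $\Pr(|f|\ge\|f\|_2/2)\ge1/144$. A normal variate with second moment one has density at most one on $[-1/2,1/2]$. Thus $|\ell(R_2)|\ge\|\ell(R_2)\|_2/576$ except with probability $1/288$. It follows that

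$$E|f\ell(R_2)|\ge\gamma\,\|f\|_2\,\|\ell(R_2)\|_2.$$

Averaging over the other rows, we obtain $|\overline W|\le E_z|e^TW|\le CE_z|\tilde e^TW|=Cw$. □

## 6. Lower Bounds for Two Types of States

We count steps by watching dual variables approach zero. On an edge, let $\zeta$ range over the normalized dual variables

$$\bar y_i\quad(i\in I),\qquad\beta_j+a_j^T\bar y\quad(j\notin J).$$

Define

$$N_\eta=\frac1\eta\sum_\zeta\int_\Gamma\mathbf 1\{\zeta<\eta\}\,|d\zeta|.$$

On an edge, each $\zeta$ is an affine function divided by the norm of an affine function, so it has at most one turning point. Its contribution is therefore at most two. As $\eta\to0$, the contribution tends to the number of ends of the edge at which $\zeta$ vanishes.

By Lemma 1, such an end is an end of a pivot edge, and only one $\zeta$ vanishes there. No $\zeta$ tends to zero at the infinite end of a ray, since the minors of $A$ are nonzero. Each pivot edge has at most two finite ends, each shared by two edges. The number of edges is bounded in terms of $m,n,L$, so dominated convergence gives

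$$\lim_{\eta\to0}EN_\eta\le4\rho. \tag{8}$$

Call a state *crowded* if $\sum_{j=1}^ne^{-\beta_j^2/2}\ge2m$. In such a state many dual slacks are likely to be near zero.

**LEMMA 6.** $\displaystyle\rho\ge\gamma m^{3/2}\int_{\rm crowded}w\,d\Lambda.$

PROOF. Fix $I,J$ and $j\notin J$, and condition on $X$. This fixes $\Gamma_{IJ}$. For $\zeta=\beta_j+a_j^T\bar y$ we have $d\zeta=d\beta_j+a_j^Td\bar y$. Since $d\bar y\perp\bar y$, the variate $d\zeta$ is independent of $\zeta$. Its mean absolute value is at least $\sqrt{2/\pi}\,|d\bar y|$. The other slacks are independent of both, and $\Pr(0<\zeta<\eta)/\eta\to\varphi(\beta_j)$. By Fatou's lemma, Lemma 4, and (8),

$$4\rho\ge\sqrt{2/\pi}\int\sum_{j\notin J}\frac{\varphi(\beta_j)}{\Phi(\beta_j)}\,E_z|W|\,d\Lambda.$$

In a crowded state the sum is at least $m/\sqrt{2\pi}$, because $|J|\le m$. Now apply Lemma 5(b). □

In the other states we use the coordinates of $y$ instead. Let $\mu\in(0,1)$ be a constant, to be fixed in Section 7. Put $K=\lceil128/\mu^2\rceil$ and $M=\lfloor p/K\rfloor$. We may assume $h\ge10K$.

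For each segment and each $I$, fix $M$ disjoint *blocks* $B\subseteq I$ of size $K$. For each block fix a subspace $V_B\subseteq R^B$ of dimension $K-2$ that is orthogonal to $U$. Call $B$ *good* for $\bar y$ if

$$|\bar y_B|\le2/\sqrt M\qquad\text{and}\qquad|\Pi_{V_B}\bar y|\ge\mu/\sqrt M.$$

Call $\bar y$, and the state, *regular* if at least $M/4$ blocks are good.

**LEMMA 7.** *A regular $\bar y$ satisfies $\operatorname{dist}(\bar y,U)\ge\mu/2$ and $|\bar y|_1\ge\mu\sqrt M/4$. The irregular vectors form a fraction at most $C^m\mu^{h/4}$ of the unit sphere of $R^I$, where $C$ does not depend on $\mu$.*

PROOF. The first two inequalities follow by summing over the good blocks. At most $M/4$ blocks have $|\bar y_B|>2/\sqrt M$. So if $\bar y$ is irregular, at least $M/2$ blocks have $|\Pi_{V_B}\bar y|<\mu/\sqrt M$. The sum of their subspaces has dimension at least $p/4$, and the projection of $\bar y$ on it has norm at most $\mu$. Apply Lemma 2 to each of the at most $2^M$ possible sums. □

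**LEMMA 8.** $\displaystyle\rho\ge\gamma_\mu m^{3/2}\int_{\rm regular}w\,d\Lambda$, *where $\gamma_\mu>0$ depends only on $\mu$.*

PROOF. Fix a segment, $I$, and a block $B$ that is good for $\bar y$. The orbit of $\bar y$ under the orthogonal group of $V_B$ is a sphere $S$ of dimension $K-3$ and radius $r\in[\mu/\sqrt M,\,2/\sqrt M]$. The block is good throughout $S$, and the coordinates outside $B$ are constant on $S$. Let $\theta$ be the fraction of $S$ on which $\bar y_B>0$.

We claim that $1-\theta\ge\gamma_\mu$. The complement of $V_B$ in $R^B$ has dimension two. Hence some coordinate vector $e_i$, $i\in B$, has a projection of norm at most $\sqrt{2/K}\le\mu/8$ on that complement. The $i$th coordinate of the center of $S$ is then at most $(\mu/8)(2/\sqrt M)\le r/4$, while $|\Pi_{V_B}e_i|\ge3/4$. Therefore $\bar y_i\le r/4-3r/8<0$ on a cap of $S$ of angular radius $\pi/3$. This proves the claim.

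On $S$ define

$$f_\eta=\min\Big(1,\ \eta^{-1}\max\big(0,\min_{i\in B}\bar y_i\big)\Big).$$

The $L^1$ Poincaré inequality on the sphere says that the average of $|\nabla f_\eta|$ is at least $\gamma_\mu/r$ times the mean absolute deviation of $f_\eta$. As $\eta\to0$, this deviation tends to $2\theta(1-\theta)$. So the lower limit of the average of $|\nabla f_\eta|$ is at least $\gamma_\mu\sqrt M\,\theta$.

The tangent space of $S$ at $\bar y$ lies in $H$. Hence Lemma 5(b) gives, almost everywhere,

$$\frac1\eta\sum_{i\in B}\mathbf 1\{\bar y_B>0,\ \bar y_i<\eta\}\,E_z|W_i|\ge w\,|\nabla f_\eta|.$$

Integrate this over the set where $B$ is good and $y$ is positive outside $B$. By Lemma 4, the integral of the left side is at most the contribution of $B$ to $EN_\eta$. By Lemma 5(a), the right side may first be averaged over the spheres $S$. Fatou's lemma shows that the lower limit of the contribution is at least

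$$\gamma_\mu\sqrt M\int_{y>0,\ B\text{ good}}w\,d\Lambda.$$

Now sum over blocks, sets $I$, and segments. Each regular state is counted at least $M/4$ times, and $M\ge\gamma_\mu m$. The lemma follows from (8). □

## 7. An Upper Bound for the Remaining States

The number of sets $J$ may be much larger than $C^m$. We therefore count them with weights, by means of

$$Z(\beta)=\sum_{|J|\le m}\ \prod_{j\in J}e^{-(1-1/m)\beta_j^2/2}\prod_{j\notin J}\Phi(\beta_j).$$

Call a state *exceptional* if it is irregular and $Z(\beta)\le e^{4m}$.

**LEMMA 9.** *If $\mu$ is a sufficiently small absolute constant, then*

$$\int_{\rm exceptional}E_z|W|\,d\Lambda\le2^{-m}.$$

PROOF. In this proof $C$ does not depend on $\mu$. Write $r=|\alpha_I|$ and $s=|\beta_J|$. Let

$$\Theta(t)=\sum_{i<j}\frac{|q_iq_j'-q_jq_i'|}{q_i^2+q_j^2},$$

where the sum is over all pairs of coordinates of $q$. Each term is the angular speed of a point moving on a line in the plane, so its integral over a segment is at most $\pi$. Thus $\int\Theta\,dt\le2\pi Ln^2$. The parallelogram spanned by $\alpha_I,\sigma$ has area at most $r^2\Theta$. The one spanned by $\beta_J,\tau$ has area at most $s^2\Theta$.

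We first bound $W$. In (6), $X-X_0$ has rank at most two and norm at most $r+s$. So all but two singular values of $X$ are at most $\|X_0\|$. In any orthonormal coordinates, any set of rows or of columns of $X$ therefore spans a volume of at most

$$\Delta=(1+r+s)^2(1+\|X_0\|)^{p+2}.$$

The first identity in (7) is valid for every unit vector $e\perp\bar y$. In suitable coordinates, $\alpha_I$ is a column of $X$ and $-\beta_J$ is a row. If $k=p$, it follows that $|f|\le r\Delta$ and $|\ell(R_3)|\le s^2\Theta\Delta$. If $k=p-1$, it follows that $|f|\le r^2\Theta\Delta$ and $|\ell(R_3)|\le s\Delta$.

Since $E\|X_0\|\le2\sqrt p$, Gaussian concentration gives $E(1+\|X_0\|)^{2p+4}\le C^pp^p$. Therefore

$$E_z|W|\le C^pp^p\,rs(1+r+s)^5\,\Theta(t). \tag{9}$$

We next bound the density of $\Lambda$. Discard the factors $\Phi(\alpha_i)$. Since $|P|\le\min(r,s)$,

$$r^2+s^2-P^2\ge(1-1/m)s^2+(r^2+s^2)/(2m).$$

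After these replacements, only the factor $\delta$ depends on $\bar x$. Let $\chi=|\bar y^Tu_I|/|u_I|$, so that $|\alpha_I^T\bar y|=r\chi$. Let $\Omega_j$ be the area of the unit sphere of dimension $j$. Then

$$\int\delta(\alpha_I^T\bar y+\beta_J^T\bar x)\,d\bar x\le\frac{\Omega_{k-2}}s\,\mathbf 1\{r\chi\le s\}\le\frac{\Omega_{k-2}}s\Big(\frac s{r\chi}\Big)^{1/4}.$$

Put $\psi(a)=\min(a^{1/4},1/a)$, so that $\int_0^\infty\psi(a)\,da/a=5$. We have

$$r^{3/4}s^{1/4}(1+r+s)^5e^{-(r^2+s^2)/(4m)}\le Cm^7\psi(r)\psi(s)\le Cm^8\psi(r)\sum_{j=1}^n\psi(|\beta_j|).$$

The last step holds because $s$ lies between $\max_{j\in J}|\beta_j|$ and $\sqrt m$ times that maximum. The final expression does not depend on $J$. Also, $p^p\,\Omega_{k-2}\,\Omega_{p-1}\le C^m$.

Now sum over $J$, keeping $I,t,|x|,|y|,\bar y$ fixed. The factors that still depend on $J$ add up to at most $Z(\beta)\le e^{4m}$. The integral in the lemma is therefore at most

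$$C^m\sum_I\int\Theta(t)\,\psi(r)\sum_{j=1}^n\psi(|\beta_j|)\ \chi^{-1/4}\,\mathbf 1\{\bar y\text{ irregular}\}\,dt\,\frac{d|x|}{|x|}\,\frac{d|y|}{|y|}\,\frac{d\bar y}{\Omega_{p-1}}.$$

The integrals over $|x|$ and $|y|$ contribute at most $25n$. The mean of $\chi^{-1/2}$ on the sphere is at most $Cp^{1/4}$. By the Cauchy–Schwarz inequality and Lemma 7, the integral over $\bar y$ is at most $C^m\mu^{h/8}$. Integrating over $t$ and summing over $I$, we obtain the bound $C^mLn^3\mu^{h/8}$. By (H), $Ln^3\le16^m$. Since $h\ge\kappa^2m/8$, the bound is at most $2^{-m}$ when $\mu$ is small. □

From now on $\mu$ is fixed as in Lemma 9, so that $K$ and $\gamma_\mu$ are absolute constants.

## 8. The Two Lower Bounds

Under (H) the initial basis is not optimal at $t=1$, so $N\ge1$. It therefore suffices to prove the bounds for large $m$.

We measure progress by the two functions

$$\Psi_1(y)=\frac{T(y)}{\sqrt m\,|y|},\qquad\Psi_2(y)=\frac{T(y)}{|y|_1},$$

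both taken to be zero at $y=0$. They depend only on $\bar y$ and are continuous along $\Gamma$. They vanish on edges with $|I|\le h$ and are constant on edges of type (iii). On the positive part of the unit sphere of $R^I$ they are Lipschitz, and they are smooth except where two coordinates are equal. That set has $\Lambda$-measure zero, so by Lemma 4 the curve $\bar y$ almost surely has zero length in it.

Apply Lemma 4 to the positive and negative parts of $\nabla\Psi^Td\bar y$. Both integrals are finite, since on each edge $\bar y$ describes an arc of length at most $\pi$. For $\Psi=\Psi_1$ or $\Psi_2$ we obtain

$$E\Psi(y^*)=\int\nabla\Psi(\bar y)^T\,\overline W\,d\Lambda. \tag{10}$$

**THEOREM 10.** *Under hypothesis (H), in the Gaussian model, $\rho\ge\gamma m^{3/2}$.*

PROOF. Suppose a state is not crowded, and let $g_j=e^{-(1-1/m)\beta_j^2/2}$. By Hölder's inequality,

$$\sum_jg_j\le n^{1/m}(2m)^{1-1/m}\le4m.$$

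Hence $Z(\beta)\le\prod_j(1+g_j)\le e^{4m}$. So every state is crowded, regular, or exceptional.

On the unit sphere, $\nabla\Psi_1=\Pi\nabla T/\sqrt m$ has norm at most one. By (4), (10), and Lemma 5(c),

$$\frac\kappa4\le C\int_{\rm crowded}w\,d\Lambda+C\int_{\rm regular}w\,d\Lambda+\int_{\rm exceptional}E_z|W|\,d\Lambda.$$

By Lemmas 6, 8, and 9, the right side is at most $C\rho\,m^{-3/2}+2^{-m}$. □

For the quadratic bound we also use the direction of $\overline W$. Call a path *graded* if no vector in the linear span of any one segment has three nonzero coordinates whose absolute values are within a factor $n$ of each other.

**LEMMA 11.** *Under hypothesis (H), in the Gaussian model, a graded path has $\rho\ge\gamma m^2$.*

PROOF. We first show that every irregular state is exceptional. At most two indices satisfy $1<|\beta_j|\le n$, so

$$\sum_{|\beta_j|>1}e^{-\beta_j^2/4}\le2+ne^{-n^2/4}\le3.$$

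If $|\beta_j|\le1$, the factor belonging to $j\in J$ in $Z(\beta)$ is at most $1\le7\Phi(-\beta_j)$. Consequently,

$$Z(\beta)\le7^m\prod_{|\beta_j|\le1}\big(\Phi(-\beta_j)+\Phi(\beta_j)\big)\prod_{|\beta_j|>1}\big(1+e^{-\beta_j^2/4}\big)\le7^me^3\le e^{4m}.$$

Each coordinate of $\nabla\Psi_2(\bar y)$ has absolute value at most $1/|\bar y|_1\le1$. By Lemma 9, the irregular states contribute at most $\sqrt m\,2^{-m}$ to (10).

Now consider a regular state. Since $\overline W$ is orthogonal to $H$ and to $\bar y$, we have $\overline W=\Pi\omega$ for some $\omega\in U$. Moreover,

$$|\overline W|^2=|\omega|^2-(\omega^T\bar y)^2\ge|\omega|^2\operatorname{dist}(\bar y,U)^2.$$

Lemmas 5(c) and 7 give $|\omega|\le Cw$.

Because the path is graded, all but the two largest coordinates of $\omega$ are at most $|\omega|/n$ in absolute value. Hence $|\omega|_1\le3|\omega|$. Also $\nabla\Psi_2(\bar y)\perp\bar y$, by homogeneity. Using Lemma 7 again,

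$$|\nabla\Psi_2^T\,\overline W|=|\nabla\Psi_2^T\,\omega|\le\frac{|\omega|_1}{|\bar y|_1}\le\frac{Cw}{\sqrt m}.$$

By (4), (10), and Lemma 8, we conclude that $1/4\le C\rho\,m^{-2}+\sqrt m\,2^{-m}$. □

**THEOREM 12.** *Under hypothesis (H), in the scaled model with range $\Xi\ge16Ln^4$, we have $\rho\ge\gamma m^2$.*

PROOF. The matrix $D_1GD_2$ with the path $(v,u)$ gives the same sequence of bases as $G$ with the path $(D_2^{-1}v,D_1^{-1}u)$. The rescaled path satisfies (H) and is independent of $G$. By Lemma 11, it suffices to show that it is graded with probability at least $1/2$.

Fix a segment and three coordinates, numbered $1,2,3$. The span of the original segment has dimension at most two, so its vectors satisfy a nontrivial relation $\sum_{i=1}^3\lambda_iq_i=0$. The rescaled vectors $\tilde q$ then satisfy $\sum_{i=1}^3\lambda_ie^{\xi_i}\tilde q_i=0$.

Suppose the three numbers $|\tilde q_i|$ are nonzero and within a factor $n$ of each other. Then the two largest of the numbers $|\lambda_i|e^{\xi_i}$ are nonzero and within a factor $2n$. This event does not refer to $\tilde q$, and it has probability at most $6\ln(2n)/\Xi$. There are at most $L(2n)^3/6$ choices of a segment and three coordinates. The total probability is at most $8Ln^3\ln(2n)/\Xi\le1/2$. □

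**COROLLARY 13.** *Let $m\le n\le2^m$. Consider any algorithm that follows an admissible path with at most $2^{m/4}$ segments, chosen as a function of $b$, $c$, and random numbers independent of the data. Its expected number of steps is*

*(a) at least $\gamma m^{3/2}$ under Smale's model;*

*(b) at least $\gamma m^2$ under the sign-invariant distribution given by the scaled model with $\Xi=16\cdot2^{m/4}n^4$ and independent standard normal $b,c$.*

PROOF. In both models, $c$ has at least $n/2\ge m/4$ positive coordinates with probability at least $1/2$. Condition on $b$, $c$, and the path, and apply Theorems 10 and 12. □

## 9. Conclusion

For $m\le n\le2^m$, take the largest average number of steps over all nondegenerate sign-invariant distributions, and minimize it over the algorithms of Corollary 13. By [3] and Corollary 13(b), the result is

$$\Theta(m^2),$$

and the lexicographic starting point attains this order. Under Smale's model that starting point also takes $\Theta(m^2)$ steps [3]. Corollary 13(a) limits the gain from any other choice in the class to a factor $O(\sqrt m)$. We have not proved a matching upper bound for that model.

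The restrictions enter as follows. The bound on the number of segments is used in Lemmas 3 and 9. The bound $n\le2^m$ is used only to discard irregular states. For $n$ much larger than $2^m$, a single column typically shows that there is no optimal solution. Our averages are over all instances, as in the main results of [3] and [18], and are not conditioned on the existence of an optimum.

Independence of the path and the matrix is used throughout. In particular, the matrices of Theorem 12 are very badly scaled, and an algorithm that first equilibrates them lies outside our class. Among the paths and dimensions considered here, a subquadratic bound for the sign-invariant model can come only from using the matrix to choose the path.
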